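# Sharp Unified Convergence Criteria for Switching between Picard, Newton, Secant and Steffensen Steps in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how weak a convergence criterion can be if it must hold whichever method is used at each step. Let $G$ be a contraction of a Banach space, with unspecified contraction constant. Let $F=I-G$ have Kantorovich data $\eta$ and $\ell_0\le\ell$ (center-Lipschitz and Lipschitz constants) on the ball of radius $1/\ell_0$ about the starting point. All sequences of Picard, Newton, secant and Steffensen steps converge for all such problems if and only if $\ell_0\eta\le h_0(\ell/\ell_0)$, where $h_0$ is explicit and decreases from $8/25$ to $20/121$. Above this threshold there is a problem in the plane on which Picard's and Newton's methods both converge, but Picard steps followed by Newton steps do not. For $\ell_0=\ell$, starting with $k$ Newton steps raises the threshold to exactly $1/(2\cosh^2(2^{-k}\ln 2))$, which is always below Kantorovich's $1/2$.

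**Keywords:** single-step methods; Banach space; unified convergence criterion; switching; sharp constant

## 1. Introduction

Let $X$ be a real Banach space, and consider the equation

$$F(x):=x-G(x)=0. \tag{1}$$

We write $U(x,r)$ and $U[x,r]$ for open and closed balls, and $[y,z;F]=\int_0^1F'((1-s)y+sz)\,ds$. The following single-step methods are standard.

*Picard's*
$$x_{n+1}=G(x_n). \tag{2}$$

*Modified Newton's*
$$x_{n+1}=x_n-F'(x_0)^{-1}F(x_n). \tag{3}$$

*Secant* (with $x_{-1}=x_0$)
$$x_{n+1}=x_n-[x_n,x_{n-1};F]^{-1}F(x_n). \tag{4}$$

*Steffensen-like* (with $0\le\mu_1\le\mu_2\le1$)
$$x_{n+1}=x_n-[x_n-\mu_1F(x_n),\,x_n-\mu_2F(x_n);F]^{-1}F(x_n). \tag{5}$$

The choices $(\mu_1,\mu_2)=(0,0)$, $(0,1)$ and $(1,1)$ give Newton's method, Steffensen's method and Stirling's method in the form of Rall [2]. We call the two arguments of a divided difference its *nodes*.

Argyros [1] asked for convergence criteria common to such methods and proposed one family of majorizing sequences for all of them. To find the limits of such a unification, we combine the usual hypothesis for Picard's method with his hypotheses for Newton's method.

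**Conditions (S).** The numbers $\eta>0$ and $0<\ell_0\le\ell$ are given.

- (S1) $G:X\to X$ is Lipschitz with some constant $q<1$.
- (S2) $F$ is differentiable on $\Omega=U(x_0,1/\ell_0)$, and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
- (S3) For all $x,y\in\Omega$,
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|.$$

Put $h=\ell_0\eta$ and $K=\ell/\ell_0$. Picard's method converges to the unique solution $x^*$ by (S1). The criterion of [1,3] for Newton's method is

$$h\le h_A(K):=\frac{4}{4+\sqrt{K+8}+\sqrt K}. \tag{6}$$

For $K=1$ this is Kantorovich's condition $h\le1/2$ [4].

In [1], the parameters of the majorizing sequence are chosen separately for each method. In practice methods are also combined: one serves as a predictor for another [5], or Picard and Newton steps alternate [6]. This leads to four questions.

- Q1. What is the weakest criterion in $\ell_0,\ell,\eta$ that allows the method to change at every step?
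- Q2. Is it stronger than the requirement that each method converge by itself?
- Q3. Do some initial Newton steps remove the difference?
- Q4. Can the difference be seen on scalar equations?

For $\mu\in[0,1]$, let $\mathcal M_\mu$ consist of the steps (2)–(4) and the steps (5) with $\mu_1\le\mu$. Thus $\mathcal M_0$ contains Newton's and Steffensen's steps, and $\mathcal M_1$ also contains Stirling's. An *$\mathcal M_\mu$-sequence* starts at $x_0$ and uses an arbitrary member of $\mathcal M_\mu$ at each step.

For $\mathcal M_0$, the answer to Q1 is $h\le h_0(K)$, where

$$h_0(K)=\begin{cases}\dfrac{2(K+3)}{(K+4)^2},&1\le K\le3,\\[3mm] \dfrac{4(K+1)(5K-3)}{(11K-5)^2},&K\ge3,\end{cases} \tag{7}$$

and the answer to Q2 is yes for every $K$. For $K=1$, no fixed number of initial Newton steps removes the difference, while on the real line Picard and Newton steps can be mixed freely for all $h<1/2$.

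The sufficiency proof uses known ideas. It joins Kantorovich's localization of $x^*$ to a local estimate of the type in [7,8], and it uses the center condition as in [9]. The main contribution is necessity. Our examples contain a version of the classical two-cycle that shows the local Newton radius to be sharp [8,10]. The new point is that Picard's method for a contraction can carry $x_0$ into that cycle at no cost in $\ell_0$, $\ell$ or $\eta$. Instability caused by switching between stable systems is familiar in control theory [11], and Kahan [12] related the convergence of Newton's method to that of the secant method on the real line. We know of no earlier sharp semilocal criterion for switching.

Section 2 contains the theorems and proofs, Section 3 gives numerical illustrations, and Section 4 concludes.

## 2. Switching Sequences and Convergence Analysis

All the methods commute with translations and dilations of $X$, so we may take $x_0=0$ and $\ell_0=1$. Then $\Phi=F'(0)^{-1}F$ satisfies

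$$\|\Phi(0)\|\le h,\qquad \|I-\Phi'(x)\|\le\|x\|,\qquad \|\Phi'(x)-\Phi'(y)\|\le K\|x-y\|. \tag{8}$$

Write $e_n=\|x_n-x^*\|$. For $h<1/2$ put $t=1-\sqrt{1-2h}$, so that $h=t-t^2/2$. For $0<a<1-t$ define

$$D_\mu(a)=\int_0^1\min\{Ka(s+2\mu(1-s)),\ 2t+(2-s)a\}\,ds,\qquad \Lambda_\mu(a)=\frac{D_\mu(a)}{1-t-a}.$$

The function $\Lambda_\mu$ is continuous in $(t,a)$ and strictly increasing in $a$.

**Lemma 1.** *Suppose (S) holds with $h<1/2$. Then $\|x^*\|\le t$. Let $0<a<1-t$ and $e_n\le a$, and for a secant step let also $e_{n-1}\le a$. Then each step of $\mathcal M_\mu$ is defined, and*

$$e_{n+1}\le\max\{q,\ t+a,\ \Lambda_\mu(a)\}\,e_n .$$

**Proof.** By (8), the map $x\mapsto x-\Phi(x)$ has Lipschitz constant $t<1$ on $U[0,t]$, and its values there have norm at most $h+t^2/2=t$. Its fixed point solves (1), so $\|x^*\|\le t$.

The ball $B=U[x^*,a]$ lies in $\Omega$, and $G(B)\subset B$. Step (2) multiplies the error by at most $q$. Step (3) multiplies it by at most $\|I-[x_n,x^*;\Phi]\|\le t+a$.

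Every other step has the form $x_{n+1}=x_n-A^{-1}\Phi(x_n)$, where $A=[y,z;\Phi]$, $y,z\in B$ and $\|y-x_n\|\le2\mu a$. Since $\|I-A\|\le(\|y\|+\|z\|)/2\le t+a<1$, the operator $A$ is invertible, and

$$x_{n+1}-x^*=A^{-1}\big(A-[x_n,x^*;\Phi]\big)(x_n-x^*). \tag{9}$$

Compare the integrands of the two divided differences at the points $(1-s)y+sz$ and $(1-s)x_n+sx^*$. The distance between these points is at most $a(s+2\mu(1-s))$, and the sum of their norms is at most $2t+(2-s)a$. Using both derivative bounds in (8), we obtain

$$e_{n+1}\le\frac{D_\mu(a)}{1-(\|y\|+\|z\|)/2}\,e_n\le\Lambda_\mu(a)e_n. \tag{10}$$

This proves the lemma. □

Define

$$I_\mu=\int_0^1\min\{K(s+2\mu(1-s)),\,4-s\}\,ds,\qquad \tau_\mu=\frac1{2+I_\mu},\qquad h_\mu(K)=\tau_\mu-\frac{\tau_\mu^2}{2}.$$

For $t<1/2$ we have $\Lambda_\mu(t)=tI_\mu/(1-2t)$. Hence $\Lambda_\mu(t)\le1$ exactly when $h\le h_\mu(K)$. Also $I_0=K/2$ for $K\le3$ and $I_0=7/2-8/(K+1)$ for $K\ge3$, which gives (7).

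**Theorem 1.** *Suppose (S) holds and $h\le h_\mu(K)$. Then every $\mathcal M_\mu$-sequence is well defined, has nonincreasing errors, and converges to $x^*$ at least linearly.*

**Proof.** We have $t\le\tau_\mu<1/2$. Lemma 1 with $a=t$ shows by induction that the sequence is defined and that $e_{n+1}\le e_n\le t$.

Moreover, $e_1<t$. This is clear if the first step is (2) or (3). Otherwise its nodes lie on the segment from $0$ to $G(0)$. Their norms are at most $(1+q)t<2t$, so the first factor in (10) is smaller than $\Lambda_\mu(t)\le1$.

Choose $a\in(e_1,t)$. Then $\Lambda_\mu(a)<1$, and Lemma 1 applies with this $a$ for all $n\ge2$. □

Next we construct the extremal problems. Let $t_0=0$ and

$$t_{j+1}=t_j+\frac{h-t_j+t_j^2/2}{1-t_j}.$$

This is Kantorovich's majorizing sequence, which increases to $t$. We write $u_+=\max\{u,0\}$.

**Lemma 2.** *Let $K\ge1$, $0<t<1$ and $h=t-t^2/2$. Let $k\ge0$ be an integer, with $k=0$ if $K>1$, and put $a=t-t_k$. Suppose that $t+a<1$ and that $b=a\Lambda_0(a)$ satisfies $a<b<1-t$. Fix $r\in(t+b,1)$.*

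*Then there are a contraction $G$ of $\mathbb R^2$, with the norm $\|(u,v)\|=|u|+|v|$, and an integer $m$ with the following properties.*

1. *The bounds (8) hold on $U(0,r)$, and Newton's method from $0$ converges.*
2. *After $k$ Newton steps and $m$ Picard steps from $0$, every continuation by steps (5) is well defined, stays in $U(0,r)$ together with its nodes, and does not converge.*

**Proof.** *Step 1: the normalized operator.* For $w\ge0$ put

$$\gamma(u,w)=\begin{cases}u+w-(K-1)(u-w)_+,&K\le3,\\ \max\{-u-w,\ u+w-(K-1)(t-w)_+\},&K>3.\end{cases}$$

Define

$$\Gamma(u,v)=\gamma(u,|v|)-(|v|-a)_+,\qquad g(u,v)=\int_0^v\Gamma(u,z)\,dz,$$

$$\Phi(u,v)=\Big(u-h-\tfrac12u_+^2,\ \ v-g(u,v)\Big). \tag{11}$$

Then $\Phi(t,0)=0$ and $\|\Phi(0)\|=h$.

The slopes of $\gamma$ in $u$ are $1$ and $2-K$ in the first case, and $\pm1$ in the second. Its slopes in $w$ are $1$ and $K$ in the first case, and $-1$, $1$ and $K$ in the second. Thus $\Gamma$ is $1$-Lipschitz in $u$ and $K$-Lipschitz in $v$. In both cases $|\gamma(0,w)|\le w$, and $\gamma(0,w)=w$ for $w\ge a$. Hence $|\Gamma(0,v)|\le|v|$, and so $|\Gamma(u,v)|\le|u|+|v|$.

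The function $g$ is odd in $v$, and for $v\ge0$,

$$g_u(u,v)=\begin{cases}v-(K-1)\min\{v,u_+\},&K\le3,\\ v-2\min\{v,c(u)\},&K>3.\end{cases}$$

Here $c(u)$ is the least $w\ge0$ with $2u+2w-(K-1)(t-w)_+\ge0$. The left side has slope at least $2$ in $w$, so $c$ is $1$-Lipschitz. In both cases $g_u$ is $(K-1)$-Lipschitz in $u$ and $1$-Lipschitz in $v$, and $|g_u|\le|v|$.

Therefore $\Phi$ is continuously differentiable, with

$$I-\Phi'(u,v)=\begin{pmatrix}u_+&0\\ g_u&\Gamma\end{pmatrix}.$$

The operator norm is the larger of the two column norms, so (8) holds on the whole plane.

*Step 2: the contraction.* For $0<\varepsilon<\min\{1-r,1/2\}$ put

$$J_\varepsilon=\begin{pmatrix}1&0\\1-\varepsilon&\varepsilon^2\end{pmatrix},\qquad F=J_\varepsilon\Phi,\qquad G=I-F\quad\text{on }U[0,r].$$

Then $F'(0)^{-1}F=\Phi$, and

$$G'=\begin{pmatrix}u_+&0\\-(1-\varepsilon)(1-u_+)+\varepsilon^2g_u&\ 1-\varepsilon^2(1-\Gamma)\end{pmatrix}.$$

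The column norms are at most $1-\varepsilon(1-r-\varepsilon)$ and $1-\varepsilon^2(1-r)$. So $G$ has Lipschitz constant less than $1$ on $U[0,r]$.

In the coordinates $u+v$ and $u-v$, the norm is the maximum norm. Clipping these coordinates to $[-r,r]$ is a nonexpansive retraction onto $U[0,r]$. Composing $G$ with it extends $G$ to a contraction of the plane.

Since $g=g_u=0$ on the axis $v=0$, Newton's iterates from $0$ are $(t_j,0)$. This proves property 1.

*Step 3: a two-cycle.* On the line $u=t$ we have $\Gamma=t+a$ for $|v|\ge a$. For $0\le s\le1$, the definition of $\gamma$ gives

$$t+a-\Gamma\big(t,a(1-s)\big)=\min\{Kas,\ 2t+(2-s)a\}.$$

For $K\le3$ both sides equal $Kas$. Integration gives $g(t,v)=(t+a)v-aD_0(a)$ for $v\ge a$. By oddness,

$$\Phi(t,v)=\big(0,\ (1-t-a)(v\pm b)\big)\qquad\text{for }\pm v\ge a.$$

Choose $\sigma>0$ with $\sigma<b-a$ and $t+b+\sigma<r$. Since $\Phi'$ is lower triangular, Newton's step maps the whole segment $S_\pm=\{(t,v):a\le\pm v\le b+\sigma\}$ to the point $(t,\mp b)$.

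*Step 4: the cycle traps all steps (5).* Such a step is

$$T(x)=x-[y,z;\Phi]^{-1}\Phi(x),\qquad y=x-\mu_1J_\varepsilon\Phi(x),\quad z=x-\mu_2J_\varepsilon\Phi(x).$$

This expression is defined and jointly continuous in $(x,\mu_1,\mu_2,\varepsilon)$, including at $\varepsilon=0$, as long as $x,y,z\in U(0,r)$. For $x\in S_\pm$ we have $J_0\Phi(x)=0$. So at $\varepsilon=0$ both nodes equal $x$, and $T(x)=(t,\mp b)$.

Put

$$W_\pm=\{(u,v):|u-t|\le\delta,\ \ a-\delta\le\pm v\le b+\sigma\}.$$

By compactness there are $\delta\in(0,a)$ and $\varepsilon_0>0$ such that, for all $x\in W_\pm$, all $\mu_1,\mu_2$ and all $\varepsilon\le\varepsilon_0$, the points $x,y,z$ lie in $U(0,r)$ and the second coordinate of $T(x)$ is within $\sigma$ of $\mp b$.

The first coordinates of the nodes are $u-\mu_i\Phi_1(u)$. They do not depend on $\varepsilon$ and tend uniformly to $t$ as $\delta\to0$. Let $\bar u$ be their mean. Since $\Phi_1(u)=(u-t)(1-(u+t)/2)$ for $u\ge0$, the first coordinate $\hat u$ of $T(x)$ satisfies, for small $\delta$,

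$$\hat u-t=(u-t)\,\frac{(u+t)/2-\bar u}{1-\bar u}.$$

After decreasing $\delta$, we have $|\hat u-t|\le\delta$. Hence $T(W_\pm)\subset W_\mp$.

*Step 5: Picard's method enters the trap.* After $k$ Newton steps the iterate is $(t-a,0)$. For $\varepsilon=0$, Picard's step preserves $u-v$ and replaces $u$ by $h+u^2/2$. Its iterates therefore move along the segment from $(t-a,0)$ to $(t,a)$ and converge to $(t,a)$. This segment lies in $U(0,r)$, and $(t,a)$ is an interior point of $W_+$.

Fix $m$ such that the $m$-th of these iterates is interior to $W_+$. By continuity, for all small $\varepsilon>0$ the first $m$ Picard iterates stay in $U(0,r)$ and the last lies in $W_+$. Fix such an $\varepsilon$. Every continuation by steps (5) then alternates between the disjoint compact sets $W_+$ and $W_-$. □

**Remark 1.** The segment in Step 5 lies on a face of the sphere of radius $a$ about $x^*$. Picard's method moves the error, almost undiminished, from a direction in which Newton's method converges into one in which it cycles. The matrix $J_\varepsilon$ that produces this motion cancels from (S2) and (S3).

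**Theorem 2.** *Let $0<\ell_0\le\ell$ and $\ell_0\eta>h_0(K)$. Then there are a problem in the plane satisfying (S) and an integer $m$ with the following properties.*

*(a) Picard's method and Newton's method both converge from $x_0$.*

*(b) After $m$ Picard steps, every continuation by steps (5) is well defined, stays in $\Omega$, and does not converge. This includes Newton's, Steffensen's and Stirling's methods.*

*(c) The same is true of the continuation that alternates Picard and secant steps, beginning with a Picard step.*

*Consequently, all $\mathcal M_0$-sequences converge for all problems satisfying (S) if and only if $h\le h_0(K)$.*

**Proof.** Take $k=0$, so that $a=t$ and $b=t^2I_0/(1-2t)$. At $t=\tau_0$ we have $b=t<1/2$. Thus, for $t$ slightly larger than $\tau_0$, we have $t<b<1-t$ and $h':=t-t^2/2<\ell_0\eta$. Choose $r\in(t+b,1)$ with $h'/r\le\ell_0\eta$, and apply Lemma 2.

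The resulting problem satisfies (S) on $U(0,r)$ with the constants $1/r$, $K/r$ and $h'$. Replace $G(x)$ by $\rho G(x/\rho)$, where $\rho=1/(r\ell_0)$. The constants become $\ell_0$, $\ell$ and $h'/(r\ell_0)\le\eta$. This proves (a) and (b).

For (c), let $y=G(x)$. The identity $[y,x;F](y-x)=F(y)-F(x)$ gives

$$y-[y,x;F]^{-1}F(y)=x-[x,y;F]^{-1}F(x).$$

So a Picard step followed by a secant step is one Steffensen step, with $y$ as a node, and (b) applies. The last assertion follows together with Theorem 1. □

The loss is caused by switching, as the next statement shows.

**Corollary 1.** *For every $K\ge1$ there is $\tilde h>h_0(K)$ such that each method of $\mathcal M_0$, used by itself, converges for all problems satisfying (S) with $h\le\tilde h$.*

**Proof.** Picard's method always converges. For the other methods put $\kappa=tI_0/(1-t)$. At $t=\tau_0$ we have $\kappa=(1-2t)/(1-t)<1$, and hence $\Lambda_0(\kappa t)<1$. Fix a slightly larger $t<1/2$ for which both inequalities persist, and let $\tilde h=t-t^2/2$. By enlarging $\eta$ we may assume $h=\tilde h$.

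By (10) with $a=t$, a step with one node at $x_0=0$ multiplies the error by at most $\kappa$. This covers the first step of each remaining method and the second step of the secant method. Lemma 1 with $a=\kappa t$ applies to all later steps. □

**Remark 2.**

(a) A sequence with a convergent majorizing sequence converges. So no criterion in $\ell_0,\ell,\eta$ can admit $h>h_0(K)$ if it provides a convergent majorizing sequence however Picard and Newton steps are mixed. This holds whatever the form of the recurrence. It does not conflict with the results of [1] for individual methods.

(b) Since $I_1\le7/2$, Theorem 1 covers all the steps (2)–(5), including Stirling's, whenever $\ell_0\eta\le20/121$. Since $h_0(K)\to20/121$ as $K\to\infty$, this is the best constant independent of $\ell$. For finite $K$ and $\mu>0$, we have shown only that the threshold lies between $h_\mu(K)$ and $h_0(K)$.

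(c) The examples transfer to any space with a norm-one projection $\Pi$ onto an isometric copy of our plane. The map $G\circ\Pi$ satisfies (S) with the same constants and has the same iterates. This includes $\mathbb R^n$, $n\ge2$, with the sum or maximum norm. It also includes $C[0,1]$, used for the integral equations in [1], where $\Pi$ is linear interpolation at the endpoints.

(d) The thresholds are uniform in $q$, and in our examples $q$ is close to $1$. A criterion that also uses $q$ may be weaker.

We now specialize to $\ell_0=\ell$ and answer Q3 and Q4.

**Case 1: Newton steps first.**

**Theorem 3.** *Let $K=1$ and $k\ge0$. All $\mathcal M_0$-sequences that begin with $k$ Newton steps converge, for all problems satisfying (S), if and only if*

$$h\le\beta_k:=\frac1{2\cosh^2(2^{-k}\ln2)}. \tag{12}$$

**Proof.** Since $\beta_0=8/25=h_0(1)$, we may assume $k\ge1$. For $h<1/2$ put $a=t-t_k$ and $\theta=t/(2-t)$. Then $h=2\theta/(1+\theta)^2$, which increases with $\theta$. The ratio $(t-t_j)/(2-t-t_j)$ is squared at each step [13], so

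$$\frac{a}{a+2(1-t)}=\theta^{2^k}.$$

It follows that

$$a\le\tfrac23(1-t)\iff\theta^{2^k}\le\tfrac14\iff h\le\beta_k.$$

When $a<1-t$ we have $\Lambda_0(a)=a/(2(1-t-a))$, so these conditions say that $\Lambda_0(a)\le1$.

Suppose $h\le\beta_k$. The Newton–Kantorovich theorem [4] gives $\|x_j\|\le t_j$ and $e_j\le t-t_j$ for $j\le k$. If the next step is a secant step, then (8) and (9) give

$$e_{k+1}\le\frac{t-t_{k-1}}{2-t_k-t_{k-1}}\,e_k<a.$$

If it is a step (5), one node is $x_k$, and $\|x_k\|<t+a$. Then (10) gives $e_{k+1}<a$. Steps (2) and (3) also give $e_{k+1}<a$. The proof now ends as in Theorem 1.

Suppose $h>\beta_k$. Choose $t$ so that $t-t^2/2$ is slightly larger than $\beta_k$ and smaller than $h$. At the critical value of $t$ we have $b=a=\frac23(1-t)$. Hence $a<b<1-t$ for our choice. Apply Lemma 2 and rescale as in Theorem 2. □

**Case 2: scalar equations.** For Picard and Newton steps with $K=1$, the examples need two dimensions.

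**Theorem 4.** *Suppose (S) holds with $X=\mathbb R$, $K=1$ and $h<1/2$. Then every sequence of Picard and Newton steps from $x_0$ is well defined and converges to $x^*$.*

**Proof.** By reflection we may assume $0<x^*\le t$. We may also assume that no iterate equals $x^*$. Put $c=(1-q)/(1+q)$. Since $1-q\le F'\le1+q$, each step from $x\in\Omega$ moves in the direction of $x^*$ by at least $c|x-x^*|$. So a step that does not cross $x^*$ multiplies the error by at most $1-c$.

Let $z\in[0,x^*)$ be an iterate whose successor $z'$ exceeds $x^*$, and put $d=|\Phi(z)|/\Phi'(z)$. By (8), $\Phi'(z)\ge1-z$ and $|\Phi(z)|\le h-z+z^2/2\le(1-z)^2/2$. Hence

$$d\le(1-z)/2,\qquad d^2\le|\Phi(z)|/2.$$

Newton's step has length $d$, and Picard's has length $F'(z)d$. Thus $z'-z\le(1+q)d$, and $z'<1$. Also $z'-x^*\le x^*-z$. For Picard's step this follows from (S1), and for Newton's step from $|z'-x^*|\le(x^*-z)^2/(2(1-z))$.

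The next iterates decrease until some $x\in(x^*,z']$ is sent to a point $x'<x^*$, if this ever happens. If that step is Picard's, then $x^*-x'\le q(x^*-z)$. If it is Newton's, Taylor's formula gives

$$\Phi'(x)(x'-z)=\Phi'(x)(x-z)-\Phi(x)\ge|\Phi(z)|-\frac{(x-z)^2}2\ge c'|\Phi(z)|,$$

where $c'=1-(1+q)^2/4>0$. Hence $x'-z\ge cc'(x^*-z)$.

So the iterates to the left of $x^*$ stay in $[0,x^*)$, and their errors decrease geometrically. The errors on the right are bounded by the preceding error on the left, and they decrease geometrically within each run. Therefore $x_n\to x^*$. □

## 3. Numerical Experiments

**Example 1.** Table 1 compares criterion (6) for Newton's method with the criteria for switching.

**Table 1.** Upper bounds on $\ell_0\eta$.

| $K$ | Newton alone, $h_A$ | $\mathcal M_0$, sharp, $h_0$ | $\mathcal M_1$, sufficient, $h_1$ |
|---|---|---|---|
| 1 | 0.5000 | 0.3200 | 0.2449 |
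| 2 | 0.4664 | 0.2778 | 0.1800 |
| 3 | 0.4421 | 0.2449 | 0.1653 |
| 10 | 0.3507 | 0.1876 | 0.1653 |
| 100 | 0.1640 | 0.1675 | 0.1653 |
| $\to\infty$ | 0 | 0.1653 | 0.1653 |

For $K\le10$, criterion (6) does not extend to switching. For $K\ge100$, the criterion for all of $\mathcal M_1$ is weaker than (6).

The first thresholds in (12) are $8/25$, $4/9$ and $6\sqrt2-8\approx0.4853$. As $k\to\infty$, we have $\frac12-\beta_k\sim\frac12(\ln2)^2\,4^{-k}$.

**Example 2.** When $K=1$, Steps 1 and 2 of Lemma 2 are valid for any $a>0$. Take $t=1/2$, $a=0.35$, $r=0.99$ and $\varepsilon=10^{-3}$. Then (S) holds with $\ell_0=\ell=1/0.99$ and $\eta=3/8$, so $\ell\eta<0.38$. Newton's iterates lie on the axis $v=0$, with $u=0,\ 0.375,\ 0.4875,\ 0.49985,\dots$, and converge to $x^*=(1/2,0)$.

For $u\ge0$ and $|v|\ge a$, Newton's step for (11) is

$$\hat u=\frac{3/8-u^2/2}{1-u},\qquad \hat v=\frac{v(\hat u-u)-\operatorname{sgn}(v)\,a^2/2}{1-u-a}.$$

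Table 2 shows five Picard steps followed by Newton steps. The iterates approach the cycle $(1/2,\pm49/120)$.

**Table 2.** Picard steps up to $x_5$, then Newton steps.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $u_n$ | 0.3750 | 0.4453 | 0.4742 | 0.4874 | 0.4938 | 0.5000 | 0.5000 | 0.5000 | 0.5000 |
| $v_n$ | 0.3746 | 0.4449 | 0.4737 | 0.4869 | 0.4933 | −0.3726 | 0.4081 | −0.4083 | 0.4083 |

## 4. Conclusions

Under conditions (S), $\ell_0\eta\le h_0(\ell/\ell_0)$ is the weakest criterion in $\ell_0,\ell,\eta$ that covers arbitrary switching between Picard, Newton, secant and Steffensen steps. It is strictly stronger than what these methods need separately. When $\ell_0=\ell$, switching lowers Kantorovich's constant from $1/2$ to $8/25$, and no fixed number of initial Newton steps restores it.

Three thresholds remain undetermined: the one for Hilbert spaces, the one for a prescribed contraction constant, and the one that includes Stirling's step at a finite ratio $\ell/\ell_0$.
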